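# Lipschitz Value Iteration without the Lipschitz Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

Lipschitz value iteration returns an interval that contains a policy's expected reward whenever the Q-function is $\eta$-Lipschitz. This hypothesis cannot be verified, so in practice $\eta$ is raised until the upper and lower envelopes stop crossing. We ask what passing this diagnosis proves. Suppose the transitions are independent and cover the target policy, there are finitely many actions, and the initial state has a bounded density in dimension $D\ge2$. We show that the diagnosis then certifies the interval: after $\eta$ is multiplied by any fixed $\kappa>1$, the coverage probability tends to one uniformly over all MDPs with bounded rewards. No continuity or determinism is assumed. If the envelopes do cross, it suffices to pad the interval by $\kappa$ times the crossing. In deterministic MDPs the resulting length adapts to the unknown modulus of continuity of the Q-function. For deterministic policies, the worst-case sample size at which the diagnosis becomes a certificate is $\exp(\tilde\Theta(1/(1-\gamma)))$. The guarantee fails for $\kappa=1$, for $D=1$, and for continuous action distributions.

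## 1 Introduction

Off-policy evaluation (OPE) estimates the expected reward of a target policy from data collected under other policies. When the estimate will decide whether a policy is deployed, one wants an interval. In the black-box setting, where only transitions are logged, such intervals are normally derived from a function class assumed to contain the Q-function or a density ratio.

Tang et al. (2020) take this class to be a Lipschitz ball of radius $\eta$. Their *Lipschitz value iteration* computes an upper and a lower envelope of all Q-functions in the ball that fit the data. They also prove that the data cannot, in general, bound the true Lipschitz constant from above. They therefore choose $\eta$ by a diagnosis: crossing envelopes refute $\eta$, which is then increased.

A failed diagnosis has a clear meaning. We ask what a *passed* diagnosis means. It cannot show that the Q-function is Lipschitz, or even continuous. Moreover, an unnoticed Bellman error can be collected at every step of the horizon, and the target policy may favor exactly the states where that error is positive.

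Our main result is that, in large samples, passing nevertheless shows that the interval is correct (Theorem 3.2). The only change needed is one more multiplication of $\eta$ by a factor such as $1.1$. Optimizing over $\eta$ gives an interval that is valid over all covered MDPs and has expected length $O(n^{-\beta/D})$ on every deterministic MDP with a $\beta$-Hölder Q-function (Theorem 3.3). The procedure knows neither $\beta$, the Hölder constant, nor the concentrability coefficient.

The reason is that the diagnosis is decided by rare configurations in the sample, while the length of the interval is decided by typical ones. A large sample contains a few chains of transitions that join up almost exactly, and these test the Bellman equation at a scale much finer than the interval. Such chains take exponentially many samples to appear, and we show that this cost is real (Section 5).

**Related Work** Lipschitz bounds assembled from broken trajectories appear in Fonteneau et al. (2013), with known constants. Khan et al. (2024) treat the constant as a sensitivity parameter in bandits. The intervals of Feng et al. (2021) need a class that contains the Q-function. The closest OPE result is that of Jiang and Huang (2020). Their interval is valid if either a value class or a weight class is well specified, and reversed endpoints signal misspecification. Van der Laan and Kallus (2026) allow both classes to be misspecified, with error bounds that contain the unobserved approximation errors. We assume no well-specified class, and our interval is computed from the data. Accurate evaluation is impossible under coverage alone (Foster et al., 2022; Jia et al., 2024), so a valid interval must be wide on some instances.

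Inflating an observed slope is an old device in global optimization (Strongin, 1973). Consistency results for Lipschitz interpolation with an estimated constant are given by Calliess (2017) and Huang et al. (2023). Under Gaussian noise, uniformly valid intervals for a regression value cannot adapt to unknown smoothness (Low, 1997). Our adaptation occurs at noiseless instances, although validity extends to noisy ones.

The proofs borrow four ideas: leave-one-out counting from scenario optimization (Calafiore and Campi, 2005), aggregation with occupancy weights (Van Roy, 2006), tours along a space-filling curve (Platzman and Bartholdi, 1989), and the moment method for subgraph counts (Janson et al., 2004). The versions we need are proved in the appendix.

## 2 Background and Problem Settings

**Markov Decision Process** Let $\mathcal X=\mathcal S\times\mathcal A$ be a compact metric space with distance $d$. A transition is a triple $z=(x,r,s')$, where $(r,s')$ is drawn from an arbitrary measurable kernel given $x$, and $|r|\le1$. The target policy $\pi$, the initial state-action law $\mu$ and the discount $\gamma\in(0,1)$ are known. Write $H=1/(1-\gamma)$, $f(s,\pi)=\int f(s,a)\,\pi(da|s)$ and $\mu(f)=\int f\,d\mu$.

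Let $P$ be the state-action kernel under $\pi$. The occupancy measure $\rho$ is the solution of
$$\rho=(1-\gamma)\mu+\gamma\rho P. \tag{1}$$
A bar turns a law of $x$ into the corresponding law of $z$. The expected reward is $R^\pi=\mu(Q^\pi)=H\int r\,d\bar\rho$.

**Black Box Data** We make two assumptions.

*Assumption 1 (coverage).* The data $\mathcal D=(x_i,r_i,s_i')_{i\le n}$ are i.i.d. from $\bar\nu$, for an unknown $\nu$ with $\rho\le C\nu$.

*Assumption 2 (dimension).* For some $D>1$ and $L,M>0$ there is a Borel map $\iota:\mathcal X\to[0,1]$ such that, for all $x,y\in\mathcal X$ and $h>0$,
$$d(x,y)\le L|\iota(x)-\iota(y)|^{1/D},\qquad \mu\{x':d(x,x')\le h\}\le Mh^D.$$

Assumption 2 concerns only known objects. It holds on a cube $[0,1]^D$ with $D\ge2$, or on finitely many copies of one, when $\mu$ has a bounded density. Take $\iota(x)$ to be the first time that a Hilbert curve visits $x$. Independence is not needed by Tang et al.; we use it in place of their smoothness assumption.

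**Lipschitz Value Iteration** For $\eta\ge0$, the iteration converges to the unique bounded solutions of
$$\begin{aligned}
\overline Q_\eta(x)&=\min_i\{\overline q_i+\eta d(x,x_i)\},&\quad \overline q_i&=r_i+\gamma\overline Q_\eta(s_i',\pi),\\
\underline Q_\eta(x)&=\max_i\{\underline q_i-\eta d(x,x_i)\},&\quad \underline q_i&=r_i+\gamma\underline Q_\eta(s_i',\pi).
\end{aligned}\tag{2}$$
Both updates are monotone $\gamma$-contractions, so the solutions exist for every nonempty data set. Put $\overline R_\eta=\mu(\overline Q_\eta)$ and $\underline R_\eta=\mu(\underline Q_\eta)$. Define the *crossing*
$$\chi_\eta=\sup_x\big(\underline Q_\eta(x)-\overline Q_\eta(x)\big)_+.$$
The diagnosis passes at $\eta$ when $\chi_\eta=0$.

## 3 Main Method

### 3.1 Motivation and a One-Step Bound

Adding one fresh transition raises the crossing by only $O(1/n)$ on average. So fresh transitions rarely contradict the envelopes by much more than the data already do. This gives a first bound, which holds for every policy and every $n$.

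**Proposition 3.1.** *Suppose Assumption 1 holds and $\mathcal X$ has diameter at most $L$. For fixed $\eta>0$, with probability at least $1-\delta$,*
$$\max\{R^\pi-\overline R_\eta,\ \underline R_\eta-R^\pi\}\le H\chi_\eta+\gamma H\sup_x(\overline Q_\eta-\underline Q_\eta)(x)+\frac{4CH^3(1+\eta L)}{n\delta}.$$

A held-out residual check would give a similar bound. Its weakness is that, even when the diagnosis passes, the correction is at least $\gamma H$ times the length of the interval. We now remove this term, along with the factor $H$ on the crossing.

### 3.2 Validity Analysis

Fix $\kappa>1$ and a floor $\eta_0>0$, and define
$$I_\eta=\big[\,\underline R_{\kappa\eta}-\kappa\chi_\eta,\ \ \overline R_{\kappa\eta}+\kappa\chi_\eta\,\big].$$
We say that $\pi$ has *at most $A$ actions per state* if $\pi(\cdot|s)=\sum_{j=1}^Ap_j(s)\delta_{a_j(s)}$ for measurable $p_j$ and $a_j$. This includes every policy on a finite action set.

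**Theorem 3.2.** *Suppose Assumptions 1 and 2 hold and $\pi$ has at most $A$ actions per state. For each $\delta\in(0,1)$ there is an $n_0$, depending only on $(\gamma,C,D,L,M,A,\kappa,\eta_0,\delta)$, such that for $n\ge n_0$, with probability at least $1-\delta$,*
$$R^\pi\in I_\eta\qquad\text{for all }\eta\ge\eta_0\text{ simultaneously.}$$
*In particular, if the diagnosis passes at any data-dependent $\hat\eta\ge\eta_0$, then on this event*
$$\underline R_{\kappa\hat\eta}\le R^\pi\le\overline R_{\kappa\hat\eta}.$$
*As $H\to\infty$ with the other parameters fixed, one can take $\log n_0=O(H\log^2H)$ if $A=1$, and $\log\log n_0=O(H\log H)$ if $A\ge2$.*

The threshold does not depend on the MDP. The MDP may therefore vary with $n$ and hide structure below the resolution of the sample.

The proof has three parts.

1. We build a perturbed process that makes a small random jump before each transition. The jumps preserve $\rho$, so its expected reward is exactly $R^\pi$, however irregular the dynamics are.
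2. We add a depth-$k$ tree of this process to the data. The enlarged diagnosis then tests a $k$-step Bellman equation, in which the gap between the envelopes enters only at the leaves.
3. We show that the added tree barely changes the crossing. The total influence of all data points on $\chi_\eta$ is bounded, and an ordinary sample contains so many similar trees that little of this influence can fall on the added one.

The remaining error is an arbitrarily small multiple of $\eta n^{-1/D}$, which the factor $\kappa$ absorbs.

### 3.3 Tightness of the Certified Interval

Since all the intervals hold together, we may intersect them.

> **Algorithm 1: Lipschitz Value Iteration with Certification**
>
> **Input:** data $\mathcal D$, policy $\pi$, initial law $\mu$, discount $\gamma$, factor $\kappa$, floor $\eta_0$.
>
> **Initialize** $\hat I=[-H,H]$.
>
> **For** $\eta=\eta_0,\kappa\eta_0,\kappa^2\eta_0,\dots$: solve (2) at $\eta$ and $\kappa\eta$, set $\hat I\leftarrow\hat I\cap I_\eta$, and stop if $\hat I\subseteq[\underline R_{\kappa\eta},\overline R_{\kappa\eta}]$.
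>
> **Return** $\hat I$.

By Lemma B.1 the loop terminates, and later grid points would not change its output. Theorem 3.2 shows that $\hat I$ is valid. Smoothness affects only its length.

**Theorem 3.3.** *Under Assumptions 1 and 2, suppose that $|Q^\pi(x)-Q^\pi(y)|\le\omega(d(x,y))$ for a concave nondecreasing $\omega$. Suppose also that $|r+\gamma Q^\pi(s',\pi)-Q^\pi(x)|\le\sigma$ almost surely under $\bar\nu$. With $h=n^{-1/D}$ and a constant $c_D$ depending only on $D$,*
$$\mathbb E|\hat I|\le c_D\kappa^2LH(CH^2)^{1/D}\big(\omega(h)+\eta_0h\big)+4\kappa H\big(\omega(h)+\sigma\big).$$
*If $\sigma=0$ and $Q^\pi$ is $\eta^*$-Lipschitz with $\eta^*\ge\eta_0$, then $\hat I\subseteq[\underline R_{\kappa^2\eta^*},\overline R_{\kappa^2\eta^*}]$ almost surely.*

Deterministic MDPs have $\sigma=0$. There, not knowing the Lipschitz constant costs at most a factor $\kappa^2$ in that constant. A $\beta$-Hölder Q-function with $0<\beta\le1$ gives length $O(n^{-\beta/D})$. This is the classical worst-case rate for integrating a function of *known* Hölder regularity from $n$ values.

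The Hölder case matters because the a priori bound of Tang et al. requires $\gamma\|T\|_{\rm Lip}<1$ for the transition map $T$. Beyond that range, Lipschitz MDPs may have only Hölder value functions (Maran et al., 2023).

## 4 Practical Considerations

### 4.1 Computing the Crossing

By the triangle inequality, the supremum defining $\chi_\eta$ is attained at a data point, and
$$\chi_\eta=\max_{i,j}\big(\underline q_i-\overline q_j-\eta d(x_i,x_j)\big)_+.$$
This takes $O(n^2)$ operations. If the two vectors are computed to accuracy $\epsilon$, adding $2\epsilon$ gives an upper bound on $\chi_\eta$.

Tang et al. suggest checking only the terms with $i=j$, but that is a weaker test. Suppose there is one action and every transition enters an observed absorbing state with zero reward, at distance at least $1/\eta$ from the other data. Then $\underline q_i=\overline q_i=r_i$, however rough the rewards are.

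### 4.2 On Sample Size and Continuous Actions

Theorem 3.2 is a large-sample statement, and its threshold is far beyond practical sample sizes at long horizons. For smaller samples or continuous action distributions, Proposition 3.1 applies, given a bound on $C$. It holds on the whole grid $\eta_0\kappa^j$, $j\ge0$, if $\delta$ is replaced by $\delta/((j+1)(j+2))$ at the $j$th point.

## 5 Hard Environments

The following constructions mark the limits of Theorem 3.2. Take $\eta_0=1$, and say that the diagnosis is *fooled* if $\chi_1=0$ but $R^\pi>\overline R_\kappa$. The MDPs depend on $n$, while the constants in the assumptions do not. Details are in Appendix C.

**Long Horizons** The exponential sample size is necessary.

**Proposition 5.1.** *For each $\kappa>1$ there are $C$ and $M$ with the following property. For all large $H$, some single-action MDP on $[0,1]^2$ satisfies Assumptions 1 and 2 and fools the diagnosis with probability greater than $3/4$ at $n=\lfloor e^{H/2}\rfloor$.*

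For these constants, $A=1$ and $\delta\le3/4$, the optimal $\log n_0$ therefore lies between $\Omega(H)$ and $O(H\log^2H)$.

**Continuous Actions** No finite tree represents a continuous action distribution, and the conclusion can then fail at arbitrarily large sample sizes.

**Proposition 5.2.** *Fix $\gamma$ and $\kappa$. Let $\mathcal S=\mathcal A=[0,1]$ and let $\pi$ be uniform. There are deterministic MDPs satisfying Assumptions 1 and 2, with $C=4H^3$, that fool the diagnosis with probability at least $1-32\kappa/(\gamma H)-o(1)$ as $n\to\infty$.*

Here any valid inflation factor must be at least of order $H$.

**Boundary Cases** Both strict inequalities are needed.

**Proposition 5.3.** *The conclusion of Theorem 3.2 is false for $D=1$, whatever $\kappa$ is. It is also false for $D=2$ with $\kappa=1$. Both failures occur in deterministic single-action MDPs.*

## 6 Conclusion

The Lipschitz constant of a Q-function cannot be identified from data, but the interval built from it can still be certified. With independent covering data and finitely many actions, the observed crossing asymptotically accounts for every violation of smoothness and determinism. We do not know whether the doubly exponential threshold for randomized policies is necessary, or how far the result extends to adaptively collected data.

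# Appendix

## A Lower Bound Results

Negating all rewards replaces $(\overline Q,\underline Q,R^\pi)$ by $(-\underline Q,-\overline Q,-R^\pi)$. It preserves the crossing and the gap of every data set, and hence all the error terms below. Each bound on $R^\pi-\overline R$ therefore holds for $\underline R-R^\pi$ on the same event. We prove only the former.

## B Proofs

We drop the subscript $\eta$ when it is fixed. Put
$$B=H(1+\eta L),\qquad \varepsilon_n=\tfrac12(2Mn)^{-1/D},\qquad \|f\|=\|f\|_{L^D(\rho)}.$$
Let $G$ be the upper envelope for zero rewards and $\eta=1$:
$$G(x)=\min_i\{d(x,x_i)+\gamma G(s_i',\pi)\}.$$
Then $|\overline Q|,|\underline Q|\le B$ and $0\le G\le HL$.

We use the usual comparison principle. If $\mathcal T$ is one of the updates in (2) and $f\le\mathcal Tf+a$ for a constant $a$, then $f$ is at most the fixed point plus $Ha$. The same holds with the inequalities reversed.

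### B.1 Stability of the Crossing

**Lemma B.1.**

*(i) Adding data or decreasing $\eta$ lowers $\overline Q$ and raises $\underline Q$ and $\chi$. Adding data lowers $G$.*

*(ii) $\overline Q-\underline Q\le2\eta G$.*

*(iii) If $\eta'\ge\eta\ge0$, then $\overline R_{\eta'}\ge\overline R_\eta+(\eta'-\eta)\varepsilon_n$.*

*Proof.* Part (i) follows by comparison. For (ii), let $W=\overline Q-\underline Q$. Using the same index in both lines of (2) gives $W(x)\le\min_i\{2\eta d(x,x_i)+\gamma W(s_i',\pi)\}$, and comparison applies.

For (iii), part (i) and (2) give $\overline Q_{\eta'}(x)\ge\overline Q_\eta(x)+(\eta'-\eta)\min_id(x,x_i)$. The balls of radius $2\varepsilon_n$ around the data have total $\mu$-mass at most $1/2$. ∎

**Lemma B.2 (bounded influence).** *Every data set $\mathcal D'$ has weights $w_i\ge0$, measurable in $\mathcal D'$, such that $\sum_iw_i\le4BH$ and, for every proper subset $S$ of its indices,*
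$$\chi(\mathcal D')-\chi(\mathcal D'\setminus S)\le\sum_{i\in S}w_i.$$

*Proof.* Break all ties by least index. Let $x^*$ be a data point that maximizes $\underline Q-\overline Q$ for $\mathcal D'$. Let $i(x)$ be the minimizing index in (2) for $\mathcal D'$. Deleting $S$ raises $\overline Q$ by a function $U$ with $0\le U\le2B$. If $i(x)\notin S$, that index is still available, so
$$U(x)\le2B\,\mathbf 1\{i(x)\in S\}+\gamma U(s'_{i(x)},\pi).$$
Run a chain from $y_0=x^*$ by moving to the state $s'_{i(y_t)}$ and drawing an action from $\pi$. Iterating the inequality gives
$$U(x^*)\le\sum_{i\in S}2B\sum_{t\ge0}\gamma^t\Pr(i(y_t)=i).$$
These coefficients do not depend on $S$, and their sum over all $i$ is $2BH$. Treat $\underline Q$ in the same way and add the two sets of coefficients. ∎

**Lemma B.3 (planting).** *Let $Y=(Y_1,\dots,Y_v)$ be random transitions independent of $\mathcal D$. Suppose each $Y_u$ has law at most $\Lambda\bar\nu$. Suppose its conditional law given $Y_1,\dots,Y_{u-1}$ is at most $Nn\bar\nu$, where $N\ge1$. With $\ell=\lceil\log(n+v)\rceil$,*
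$$\mathbb E[\chi(\mathcal D\cup Y)-\chi(\mathcal D)]\le4eBH\,\frac{\Lambda(1+N\ell v)^v}{n}.$$
*For $v=1$ the bound improves to $4BH\Lambda/n$.*

*Proof.* Let $f$ be the density of $Y$ with respect to $\bar\nu^{\otimes v}$. By the chain rule, any $s\ge1$ coordinates of $Y$ have joint density at most $\Lambda(Nn)^{s-1}$.

Put $n'=n+v$ and write $(n')_v$ for the falling factorial. Form a list $\mathcal D'=(z_1,\dots,z_{n'})$ by placing $Y$ according to a uniformly random injection $J:[v]\to[n']$ and filling the other positions with $\mathcal D$. Let $\mathbb E_0$ denote expectation when the $z_i$ are instead i.i.d. from $\bar\nu$, and set
$$\Psi_i=\frac1{(n')_v}\sum_{J:\ i\in J([v])}f(z_{J(1)},\dots,z_{J(v)}).$$
Lemma B.2 and a change of measure give
$$\mathbb E[\chi(\mathcal D')-\chi(\mathcal D)]\le\mathbb E\sum_{i\in J([v])}w_i=\mathbb E_0\sum_iw_i\Psi_i\le4BH\,\mathbb E_0\max_i\Psi_i.$$
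For $v=1$ we have $\Psi_i\le\Lambda/n$, as required.

In general, fix an index set $F\ni i$ with $|F|\le\ell v$. Consider the injections whose image contains $i$ and meets $F$ in exactly $s$ points. There are at most $v\binom{v-1}{s-1}|F|^{s-1}(n'-s)_{v-s}$ of them. For each, the conditional expectation of $f$ given $z_F$ is an $s$-coordinate marginal density. Since $(n'-s)_{v-s}/(n')_v\le n^{-s}$,
$$\mathbb E_0[\Psi_i\mid z_F]\le\frac{v\Lambda}n\sum_{s=1}^v\binom{v-1}{s-1}(N|F|)^{s-1}\le a:=\frac{\Lambda(1+N\ell v)^v}{n}.$$
For $0\le j<\ell$, the expansion of $\Psi_i^j$ is a sum of nonnegative terms, each a function of $z_F$ for some such $F$. Hence $\mathbb E_0\Psi_i^{j+1}\le a\,\mathbb E_0\Psi_i^j$, and so $\mathbb E_0\Psi_i^\ell\le a^\ell$. Therefore $\mathbb E_0\max_i\Psi_i\le(n')^{1/\ell}a\le ea$. ∎

**Proof of Proposition 3.1.** Use a superscript $z$ for quantities computed from $\mathcal D\cup\{z\}$, where $z=(x,r,s')$. By (2) and Lemma B.1(i),
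$$r+\gamma\underline Q(s',\pi)\le\underline Q^z(x)\le\overline Q^z(x)+\chi^z\le\overline Q(x)+\chi^z.$$
Combining this with (1),
$$R^\pi-\overline R=H\int\big(r+\gamma\overline Q(s',\pi)-\overline Q(x)\big)d\bar\rho\le H\chi+\gamma H\sup(\overline Q-\underline Q)+H\int(\chi^z-\chi)\,d\bar\rho.$$
The last term is nonnegative. By Lemma B.3 with $v=1$ and $\Lambda=C$, its mean is at most $4BH^2C/n$. Apply Markov's inequality. ∎

### B.2 Jumps that Preserve the Occupancy Measure

**Lemma B.4.** *There is a randomized rule that, given a query $x$ and $m\ge1$ transitions, selects one of them, $(\tilde x,r,s')$, and has the following properties when the transitions are i.i.d. from $\bar\rho$.*

*(i) For every $x$, the law $K_m(x,\cdot)$ of the selected transition is at most $m\bar\rho$.*

*(ii) For an independent query $x\sim\rho$, the selected transition has law $\bar\rho$, and $\mathbb E\,d(x,\tilde x)^D\le2L^D/(m+1)$.*

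*Proof.* Sort the query and the $m$ starting points by $\iota$, breaking ties uniformly at random. Select the cyclic successor of the query. Part (i) is a union bound.

For (ii), complete the query to a transition with law $\bar\rho$. The $m+1$ transitions are then i.i.d., and the successor map is a permutation that does not depend on their labeling. An expectation for the query and its successor thus equals the expected average over all $m+1$ consecutive pairs. This shows that the successor has law $\bar\rho$. The absolute increments of $\iota$ around the cycle sum to at most $2$, which gives the moment bound. ∎

**Lemma B.5.** $(\mathbb E\|G\|^D)^{1/D}\le c_DLH(CH/n)^{1/D}$.

*Proof.* First suppose that the data include $m\ge1$ i.i.d. draws from $\bar\rho$. Let $\bar\gamma=\gamma^{1-1/D}$. Form disjoint batches of these draws with sizes $m_t=\lfloor m(1-\bar\gamma)\bar\gamma^t\rfloor$, $t\ge0$. Let $G_t$ be $G$ computed from batches $t,t+1,\dots$, with $G_t\equiv HL$ if $m_t=0$. Then $G\le G_t\le G_{t+1}$. Put $b_t=(\mathbb E\|G_t\|^D)^{1/D}$.

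If $m_t\ge1$, select a transition from batch $t$ by Lemma B.4, with query $x\sim\rho$. It has law $\bar\rho$, is independent of $G_{t+1}$, and satisfies
$$G_t(x)\le d(x,\tilde x)+\gamma G_{t+1}(s',\pi).$$
Minkowski's and Jensen's inequalities, together with $\gamma\rho P\le\rho$, give
$$b_t\le L\big(2/(m_t+1)\big)^{1/D}+\bar\gamma\,b_{t+1}.$$
Let $u=(m(1-\bar\gamma))^{-1/D}$. For every $t$, including the first empty batch, $(m_t+1)^{-1/D}\le u\bar\gamma^{-t/D}$. Unrolling up to that batch,
$$b_0\le2Lu\sum_{t\ge0}\bar\gamma^{t(1-1/D)}+HLu\le c_DLH(H/m)^{1/D}.$$
Here we used $1-\gamma^a\ge a(1-\gamma)$ for $0<a\le1$.

Finally, $\bar\nu$ is a mixture that gives weight $1/C$ to $\bar\rho$. So we may condition on the mixture labels and take $m\sim{\rm Bin}(n,1/C)$. Use $G\le HL$ when $m=0$, and $\mathbb E[1/\max(m,1)]\le2C/n$. ∎

### B.3 Validity

**Proposition B.6.** *In the setting of Theorem 3.2, fix $\eta>0$, $\theta\in(0,1)$, and integers $k\ge1$ and $m\ge n$. Put*
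$$\alpha=\gamma^k+A\theta,\qquad v=\sum_{t=0}^{k-1}A^t,\qquad\Lambda=2C(\gamma\theta)^{-k},\qquad N=Cm/n.$$
*There is a random variable $Z\ge0$ with $\mathbb EZ\le4eBH^2\Lambda(1+N\ell v)^v/n$ such that*
$$R^\pi-\overline R\le(1+H\alpha)\chi+2\eta H\alpha^{1-1/D}\|G\|+\eta HL(2/m)^{1/D}+Z.\tag{3}$$

*Proof.* In Steps 1 to 3, $\mathcal D$ is fixed and all expectations are over auxiliary randomness.

*Step 1: the perturbed process.* Start at $\xi_0\sim\mu$. Given $\xi_t$, draw $(\tilde x_t,\tilde r_t,\tilde s_{t+1})\sim K_m(\xi_t,\cdot)$. Draw a label $j_{t+1}$ with probabilities $p_j(\tilde s_{t+1})$, and set $\xi_{t+1}=(\tilde s_{t+1},a_{j_{t+1}}(\tilde s_{t+1}))$.

By Lemma B.4, the kernel $\tilde P$ of this chain satisfies $\rho\tilde P=\rho P$. So (1) also holds with $\tilde P$, and iterating it gives $\sum_t\gamma^t{\rm Law}(\xi_t)=H\rho$. With $g_t=\tilde r_t-\eta d(\xi_t,\tilde x_t)$, Lemma B.4 now yields
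$$\mathbb E\sum_{t\ge0}\gamma^tg_t\ge R^\pi-\eta HL(2/m)^{1/D}.\tag{4}$$

*Step 2: the tree.* Index $v$ nodes by the words of length less than $k$ over $[A]$. The root is active, with query $x$. An active node $u$ with query $\xi$ draws $Y_u\sim K_m(\xi,\cdot)$. If the next state of $Y_u$ is $s$ and $p_j(s)\ge\theta$, then its child $uj$ is active, with query $(s,a_j(s))$. All other nodes are inactive and draw independently from $\bar\rho$. Define
$$\Delta(x)=\mathbb E_x[\chi(\mathcal D\cup Y)]-\chi(\mathcal D)\ge0.$$

For the perturbed process, let $\tau$ be the first $t\ge1$ such that $t=k$ or $p_{j_t}(\tilde s_t)<\theta$. We can realize the process from $x$ up to time $\tau$ by first drawing $Y$ and then walking down the tree with label probabilities $p_j$. Every transition used before time $\tau$ belongs to $Y$. So the lower envelope $\underline Q^Y$ of $\mathcal D\cup Y$ satisfies
$$\underline Q^Y(\xi_t)\ge g_t+\gamma\underline Q^Y(\tilde s_{t+1},\pi),\qquad t<\tau.$$
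Iterate this conditionally on $Y$. At the root, use $\underline Q^Y\le\overline Q+\chi(\mathcal D\cup Y)$. At time $\tau$, use $\underline Q^Y\ge\underline Q\ge\overline Q-2\eta G$. Averaging over $Y$ gives, for every $x$,
$$\overline Q(x)+\chi+\Delta(x)\ge\mathbb E_x\Big[\sum_{t<\tau}\gamma^tg_t+\gamma^\tau(\overline Q-2\eta G)(\xi_\tau)\Big].\tag{5}$$

*Step 3: restarting.* Start the process from $\mu$ and restart the stopping rule after each stop. This gives times $0<\tau_1<\tau_2<\cdots$. Let $\mu'=\sum_{l\ge1}\mathbb E[\gamma^{\tau_l}\delta_{\xi_{\tau_l}}]$. Step 1 shows that $\mu+\mu'\le H\rho$.

Each $\tau_l$ is a time $t$ with either $t\ge k$ or $p_{j_t}(\tilde s_t)<\theta$. The second event has probability at most $A\theta$ at each $t$. Hence $\mu'(\mathcal X)\le H\alpha$, and Hölder's inequality gives $\mu'(G)\le H\alpha^{1-1/D}\|G\|$.

By the strong Markov property and the boundedness of $\overline Q$, iterating (5) gives
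$$\overline R+(1+\mu'(\mathcal X))\chi+(\mu+\mu')(\Delta)+2\eta\mu'(G)\ge\mathbb E\sum_{t\ge0}\gamma^tg_t.$$
Together with (4), this proves (3) for $Z=H\rho(\Delta)$.

*Step 4: the mean of $Z$.* Draw the root query from $\rho$, independently of $\mathcal D$. Then $\mathbb EZ=H\,\mathbb E[\chi(\mathcal D\cup Y)-\chi(\mathcal D)]$.

For a node of depth $t$, the law of its query, restricted to the event that the node is active, is at most $(\gamma\theta)^{-t}\rho$. This follows by induction from
$$\rho K_m=\bar\rho,\qquad \mathbf 1\{p_j(s)\ge\theta\}\,\delta_{a_j(s)}\le\theta^{-1}\pi(\cdot|s),\qquad \gamma\rho P\le\rho.$$
Including the inactive case, each $Y_u$ has law at most $2(\gamma\theta)^{-k}\bar\rho\le\Lambda\bar\nu$. In breadth-first order, its conditional law given the earlier nodes is at most $m\bar\rho\le Nn\bar\nu$. Lemma B.3 applies. ∎

**Proof of Theorem 3.2.** The constants $c_1,c_2,\dots$ may depend on all the listed parameters except $\gamma$. Put $\varepsilon'=(\sqrt\kappa-1)\varepsilon_n/3$. By Lemma B.5 and Markov's inequality, $\|G\|\le c_1H^2\varepsilon'$ with probability at least $1-\delta/2$. This event does not involve $\eta$. Choose
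$$\alpha_*=c_2^{-1}H^{-3D/(D-1)},\qquad k=\lceil H\log(2/\alpha_*)\rceil,\qquad\theta=\frac{\alpha_*}{2A},\qquad m=\lceil c_2H^D\rceil n.$$
Then $\alpha\le\alpha_*$. For $c_2$ large enough, $1+H\alpha\le\kappa$, and on the above event each of the two middle terms of (3) is at most $\eta\varepsilon'$.

Consider the grid points $\eta_j=\eta_0\kappa^{j/2}$, $j\ge0$, that are at most $2\sqrt\kappa H/\varepsilon_n$. At each of them $B\le c_3H\eta_j$. By Markov's inequality and a union bound, the probability that $Z>\eta_j\varepsilon'$ at some grid point is at most
$$c_4H^3\log(enH)\,\Lambda(1+N\ell v)^v\,n^{-(1-1/D)}.\tag{6}$$
The numbers $\Lambda$, $N$ and $v$ do not depend on $n$, while $\ell=O(\log n)$ and $D>1$. So (6) is at most $\delta/2$ for all large $n$. With probability at least $1-\delta$, every grid point then satisfies
$$R^\pi\le\overline R_{\eta_j}+\kappa\chi_{\eta_j}+(\sqrt\kappa-1)\eta_j\varepsilon_n\le\overline R_{\sqrt\kappa\eta_j}+\kappa\chi_{\eta_j},$$
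where the second inequality is Lemma B.1(iii).

If $\eta_0\le\eta\le2H/\varepsilon_n$, choose $j$ with $\eta\le\eta_j\le\sqrt\kappa\,\eta$. Monotonicity gives $R^\pi\le\overline R_{\kappa\eta}+\kappa\chi_\eta$. If $\eta>2H/\varepsilon_n$, Lemma B.1(iii) gives $\overline R_\eta\ge\overline R_0+2H\ge H\ge R^\pi$ directly.

It remains to bound $n_0$. As $H\to\infty$ we have $k=O(H\log H)$, and the factor multiplying $n^{-(1-1/D)}$ in (6) has logarithm
$$O\big(H\log^2H+v\log(vH\log n)\big).$$
If $A=1$, then $v=k$, and $\log n\ge c_5H\log^2H$ suffices. If $A\ge2$, then $v\le A^k$, and $\log n\ge c_5A^{2k}$ suffices. ∎

### B.4 Tightness

**Proof of Theorem 3.3.** Let $\eta$ be the first point of the grid of Algorithm 1 with $\eta\ge\omega(h)/h$. Then $\eta h\le\kappa(\omega(h)+\eta_0h)$. Concavity and monotonicity give $\omega(t)\le\omega(h)+\eta t$ for all $t\ge0$. So for every $i$ and $x$,
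$$r_i+\gamma Q^\pi(s_i',\pi)+\eta d(x,x_i)\ge Q^\pi(x)-\omega(h)-\sigma.$$
Comparison gives $\overline Q_\eta\ge Q^\pi-H(\omega(h)+\sigma)$. With the symmetric bound for $\underline Q_\eta$, we get $\chi_\eta\le2H(\omega(h)+\sigma)$.

By Lemma B.1(ii), $|\hat I|\le|I_\eta|\le2\kappa\eta\,\mu(G)+2\kappa\chi_\eta$. Since $\mu\le H\rho$, we have $\mu(G)\le H^{1/D}\|G\|$, and Lemma B.5 proves the first claim.

For the second claim, the same comparison gives $\chi_\eta=0$ for all $\eta\ge\eta^*$. Some grid point lies in $[\eta^*,\kappa\eta^*]$. ∎

## C Environment Settings

The first two environments share a construction. Give $\mathcal X=[0,1]^2$ the maximum norm and let $\nu$ be uniform. For $p\le1/4$, call $x$ *marked* if $x^{(1)}<1$ and the fractional part of $nx^{(1)}$ is less than $p$. An interval of length $w$ contains marked first coordinates of total length at most $p(w+1/n)$.

The reward is $b$ at marked points and $0$ elsewhere. The law $\mu$ is uniform on the marked points, and the dynamics will preserve it. Thus $\rho=\mu$, $C=1/p$, $M=4/p$ and $R^\pi=bH$.

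Let $u(x)$ be the distance from $x$ to the nearest unmarked data point, or $1$ if there is none. The latter event has probability $p^n=o(1)$, and we discard it when bounding $\overline R_\kappa$. For $1/n\le t\le1$, a ball of radius $t$ has unmarked area at least $t^2/2$. Hence, for these $t$ and for $n\ge2$,
$$\Pr(u(x)>t)\le e^{-nt^2/2},\qquad\mathbb E\,u(x)\le2/\sqrt n.\tag{7}$$

**Proof of Proposition 5.1.** There is one action, and every transition leads to an independent draw from $\mu$. Set $b=30\kappa/\sqrt n$, $\lambda=40\sqrt n$ and $p=e^{-\lambda b}=e^{-1200\kappa}$.

*The diagnosis passes.* Give the directed edge $i\to j$ the weight $g_{ij}=r_j-d(s_i',x_j)+1/\lambda$. A ball of radius $t$ has area at most $4t^2$ and marked area at most $2tp(2t+1/n)$. Integrating against $\lambda e^{-\lambda t}dt$ gives, for $n\ge100$,
$$\mathbb Ee^{\lambda g_{ij}}\le e\Big(\frac{16}{\lambda^2}+\frac2{n\lambda}\Big)\le\frac1{20n}.$$
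The weights along a simple path or simple cycle are independent. So the sum of $e^{\lambda\cdot\text{weight}}$ has mean at most $1/19$ over simple cycles, including loops. It has mean at most $n/19$ over simple paths with at least one edge.

With probability at least $17/19$, all simple cycles therefore have nonpositive weight and all simple paths have weight at most $\lambda^{-1}\log n$. By erasing cycles, every finite walk then has weight at most $\lambda^{-1}\log n$. Follow the maximizing indices $i_0,i_1,\dots$ in (2) and sum by parts:
$$\underline Q_1(x)\le b+\sum_{t\ge1}\gamma^t\big(g_{i_{t-1}i_t}-1/\lambda\big)\le\frac{1200\kappa+\gamma(\log n-H)}\lambda.$$
This is negative for large $H$, because $\log n\le H/2$. Since $\overline Q_1\ge0$, we get $\chi_1=0$.

*The interval misses.* Draw $y_0\sim\mu$, and let $y_{t+1}$ be the next state of the unmarked data point nearest to $y_t$. By (2),
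$$\overline R_\kappa\le\kappa\sum_{t\ge0}\gamma^t\,\mathbb E[u(y_t)\mid\mathcal D].$$
Couple $(y_t)$ with an i.i.d. sequence from $\mu$, independent of the $x_i$, until two terms select the same data point. By (7) at $t=n^{-1/3}$, a given pair of i.i.d. terms does so with probability at most $2e^{-n^{1/3}/2}+16n^{-2/3}/p$.

The displayed bound thus has mean at most $2\kappa H/\sqrt n+O(H^3n^{-2/3})$, which is at most $R^\pi/10$ for large $H$. By Markov's inequality, the diagnosis is fooled with probability at least $17/19-1/10-o(1)>3/4$. ∎

**Proof of Proposition 5.2.** Now $x=(s,a)$. A marked state stays fixed, and an unmarked state moves to $1$. Set $h=1/(8\sqrt n)$, $b=\gamma Hh/2$ and $p=1/(4H^3)$.

*The diagnosis passes.* Apply Chernoff's bound on two grids of vertical strips. With probability $1-o(1)$, every strip of width $2h$ contains at most $8hn$ data points, and every strip of width $4Hh$ contains at most $16pHhn$ marked data points. On each segment $\{s\}\times[0,1]$, it follows that

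- the points within $h$ of the data have total length at most $16h^2n=1/4$;
- the points within $2Hh$ of the marked data have total length at most $64pH^2h^2n=1/(4H)$.

The first fact gives $\inf_s\overline Q_1(s,\pi)\ge h/2+\gamma\inf_s\overline Q_1(s,\pi)$. Hence $\overline Q_1\ge\gamma Hh/2=b$.

The function $\psi(x)=\max_i\{r_i-d(x,x_i)\}$ is at most $b$ everywhere, at most $0$ outside the second set, and at most $-h$ outside both sets. So $\psi(s,\pi)\le b/(4H)-h/2<0$ for every $s$. Since $\underline Q_1\le\psi+\gamma\sup_s\underline Q_1(s,\pi)$, this supremum is nonpositive and $\underline Q_1\le b$. Thus $\chi_1=0$.

*The interval misses.* The unmarked data give $\overline Q_\kappa\le\kappa u+\gamma\overline Q_\kappa(1,\pi)$. Therefore $\overline R_\kappa\le\kappa(\mu(u)+\gamma Hu(1,\pi))$. By (7), this bound has mean at most $2\kappa H/\sqrt n$, whereas $R^\pi=\gamma H^2/(16\sqrt n)$. Apply Markov's inequality. ∎

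**Proof of Proposition 5.3.** In both examples there is one action and every state stays fixed.

*The case $D=1$.* Let $\mu=\nu$ be uniform on $[0,1]$, and let $r$ be the indicator of $[0,4\kappa/n]$. Then $R^\pi>4\kappa/n$. With probability tending to $e^{-4\kappa}$, all observed rewards are zero. In that case $\chi_1=0$ and $\overline Q_\kappa(x)=\kappa\min_i|x-x_i|$. The conditional mean of $\overline R_\kappa$ is at most $\kappa(1/n+(4\kappa/n)^2)\le2\kappa/n$ for large $n$. So the diagnosis is fooled with probability at least $e^{-4\kappa}/2-o(1)$.

*The case $\kappa=1$.* Use $[0,1]^2$ with the maximum norm, uniform $\nu$ and $\gamma=1/2$. Let $\mu$ be uniform on $[1/3,2/3]^2$, and let $F$ be a subset of that square with area $n^{-2}$. Set $r(x)=(x^{(1)}+\mathbf 1_F(x))/2$, so that $R^\pi=1/2+9n^{-2}$.

With probability $1-o(1)$, the data miss $F$ and include a point within $1/12$ of $(0,1/2)$. They then fit the $1$-Lipschitz Q-function $x^{(1)}$. So $\chi_1=0$ and $\overline Q_1(x)=\min_i\{x_i^{(1)}+d(x,x_i)\}$. The point near $(0,1/2)$ makes this equal to $x^{(1)}$ throughout the support of $\mu$. Hence $\overline R_1=1/2<R^\pi$. ∎
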